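\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\fo}{f_{L,opt}}
\newcommand{\fh}{\hat f_{L,n}}

\title{An Elementary Proof of the Convergence Rate\\ for Individualized Dose Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Chen, Li and Yu (2022), which bounds the excess risk of a probability dose interval (PDI) learned with a Gaussian kernel. The existing proof rests on an oracle inequality for support vector machines and on entropy numbers of Gaussian kernels. We give a short proof that needs neither. The penalty is divided among cubes whose side is the bandwidth, and on each cube the loss is written as a sum of nonnegative increments. The only quoted results are the bounded differences inequality and the Fourier formula for the kernel norm. The constants do not depend on the surrogate parameter, and the slack exponent in the original bound disappears. This gives the announced rate $n^{-\delta/(2\delta+d)}$ exactly.
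\end{abstract}

\section{INTRODUCTION}

Clinical guidelines for a continuous treatment often specify a target range, and the appropriate range varies between patients. \citet{chen2022} showed how to learn such a range from observational data by minimizing a weighted, truncated hinge loss. Their main result, Theorem 4.3, states that the excess risk is of order $n^{-\delta/(2\delta+d)}$ when the optimal boundary has smoothness $\delta$ in $d$ covariates.

That result is derived from the general theory of support vector machines (SVMs), which is built on Talagrand's inequality and is designed for Lipschitz losses. The dose problem has a simpler structure. Inverse probability weighting turns an expectation over the dose into a Lebesgue integral, so moving the boundary by $u$ changes the loss by $\mathcal O(u)$ on average, however steep the surrogate is. We prove the theorem directly from this observation.

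\section{PROBLEM SETUP}

\subsection{Settings and Assumptions}\label{sec:setting}

The data are $n$ independent copies of $(X,A,Y)$, with covariates $X\in\bR^d$, dose $A\in[a_L,a_U]$ and outcome $Y$. Let $W=1/P(A\,|\,X)$, where $P(a\,|\,x)$ is the conditional density of the dose. Fix an outcome threshold $S$ and a level $\alpha\in(0,1)$. For $\epsilon>0$ put $\psi(t)=\min\{t_+/\epsilon,1\}$. The surrogate loss of the interval $[f(x),a_U]$ is
\[
\ell_f=W\big\{\alpha I(Y\le S)\,\psi(A-f(X))+(1-\alpha)I(Y>S)\,\psi(f(X)-A)\big\}.
\]
We write $Ph$ for the expectation of $h(X,A,Y)$, $P_nh$ for its sample mean, and $\nu_n=P-P_n$. The surrogate risk is $R_\epsilon(f)=P\ell_f$. Replacing $\psi(t)$ by $I(t\ge0)$ gives the risk $R(f)$, whose minimizer is $\fo$. The estimator is any
\begin{equation}\label{eq:est}
\fh\in\arg\min_{f\in\cH}\big\{P_n\ell_f+\lambda\|f\|_\cH^2\big\},
\end{equation}
where $\cH$ is the reproducing kernel Hilbert space of $k(x,x')=\exp(-|x-x'|^2/\gamma^2)$.\footnote{These are the normalizations behind the bound of \citet{chen2022} and the results cited in its proof. Their main text displays a sum for the average and $\gamma$ for $1/\gamma$. Their factor $1/2$ in the penalty affects only constants.} The parameters $\gamma,\lambda,\epsilon$ may depend on $n$.

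For a fixed integer $r>\delta$, let $\Delta_h^rf(x)=\sum_{j=0}^r(-1)^{r-j}\binom rj f(x+jh)$. The Besov space $B^\delta_{1,\infty}(\bR^d)$ consists of the $f\in L_\infty(\bR^d)$ with $\sup_{h\neq0}|h|^{-\delta}\|\Delta_h^rf\|_{L_1(\bR^d)}<\infty$. We use three regularity conditions:

\medskip\noindent
(A1) $W\le B$ for a constant $B$.\\[4pt]
(A2) $X$ has a bounded density, and $E|X|^\kappa<\infty$ for some $\kappa>d/2$.\\[4pt]
(A3) $\fo$ is square integrable on the set $D$ of points within distance $1$ of the support of $X$.
\medskip

These conditions are not displayed in the original theorem, but its proof relies on them. It assumes (A1) explicitly. It needs a bounded density to control an $L_1(P_X)$ error by a modulus of smoothness in $L_1(\bR^d)$. Its restriction $d/(d+\tau)<p<1$ comes from an entropy bound that assumes $P(|X|>t)\le t^{-\tau}$, and invoking that bound for every $\tau>0$ requires all moments of $X$. Finally, it assumes square integrability and Besov smoothness for the minimizer of $R_\epsilon$; our proof covers that version too (Section \ref{sec:rate}). Condition (A3) is automatic if $X$ is bounded, or if $B^\delta_{1,\infty}$ is taken, as usual, to be a subspace of $L_1$.

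\subsection{Related work}

\textbf{Kernel methods}: Following \citet{chen2016}, the proof of \citet{chen2022} combines the oracle inequality and the Gaussian entropy bound of \citet[Theorems 7.23 and 7.34]{steinwart2008} with the approximation theorems of \citet{eberts2013}. That route leaves two points unsettled. The Lipschitz constant of the loss is taken to be $B$, although it is of order $B/\epsilon$. The entropy bound also introduces an exponent $\zeta>0$, which costs a small power of $n$ in the rate. Later Gaussian SVM bounds reduce such losses to logarithms \citep{hamm2021}, and \citet{wang2026} obtains rates for outcome weighted learning with binary treatments. Both concern a fixed loss, whereas here $\epsilon\to0$. From this literature we borrow the approximating function of \citet{eberts2013}, and we prove the two properties of it that we need.

\medskip\noindent
\textbf{Empirical process methods}: Our ingredients are classical. Summing empirical process bounds over a partition is the method of \citet{vaart1996}, and encoding a smooth function by rounded Taylor coefficients goes back to \citet{kolmogorov1959}. Chaining with brackets is due to \citet{dudley1978} and \citet{ossiander1987}; \citet{wong1995} use a one-sided version. The sub-Gaussian lower tail of nonnegative variables appears in \citet{maurer2003}. Our contribution is to combine these ideas so that the argument needs no symmetrization, clipping or entropy estimate for $\cH$.

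\section{LOCALIZATION OF THE PENALTY}

We quote two standard facts. The first describes $\cH$ \citep[Theorem 10.12]{wendland2005}. With $\cF$ the unitary Fourier transform, $\cH$ consists of the continuous $f\in L_2(\bR^d)$ for which
\begin{equation}\label{eq:fourier}
\|f\|_\cH^2=(\pi\gamma^2)^{-d/2}\int|\cF f(\xi)|^2e^{\gamma^2|\xi|^2/4}\,d\xi
\end{equation}
is finite. The second is the bounded differences inequality \citep{mcdiarmid1989}. If changing one of $n$ independent observations changes a statistic $\Gamma$ by at most $c$, then $\Gamma\le E\Gamma+c\sqrt{n\tau/2}$ with probability at least $1-e^{-\tau}$.

Tile $\bR^d$ by half-open cubes $Q$ of side $\gamma$, and write $I_Q=I(X\in Q)$ and $P(Q)=P(X\in Q)$. For an integer $m\ge1$, define the local norm
\[
\|f\|_Q=\max_{|\beta|\le m}\ \sup_{x\in Q}\ \gamma^{|\beta|}|\partial^\beta f(x)|.
\]
The squared local norms add up to at most a multiple of $\|f\|_\cH^2$. Each cube can therefore be given its own share of the penalty and analyzed separately. The random quantity to control on one cube is
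\[
Z_Q(M)=\sup\big\{\nu_n[I_Q(\ell_f-\ell_0)]:\ f\in\cH,\ \|f\|_Q\le M\big\}\ \ge 0,
\]
where $\ell_0$ is the loss of the zero function. Suprema and infima over subsets of $\cH$ are measurable here, because $\cH$ is separable and $\ell_f$ is continuous in $f$.

\section{THEORETICAL RESULTS}

Unless stated otherwise, (A1)--(A3) hold. Constants $C$ may depend on $d,p,m,r,\delta,\kappa,B$, on $\fo$ and on the law of $X$. They never depend on $n,\gamma,\lambda,\epsilon,\tau,Q$ or $M$. All proofs are in the supplement.

\subsection{Loss, Kernel and Local Deviation}

Lemma \ref{lem:loss} records the effect of weighting, and Lemma \ref{lem:kernel} contains what we need about the kernel. Lemma \ref{lem:cube} bounds the fluctuation on one cube.

\begin{lemma}\label{lem:loss}
For any measurable $f$ and $u=u(X)\ge0$,
\[
E\Big[\sup_{|t|\le u}|\ell_{f+t}-\ell_f|\ \Big|\ X\Big]\le2u
\qquad\text{and}\qquad |R(f)-R_\epsilon(f)|\le\epsilon/2.
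\]
\end{lemma}

\begin{lemma}\label{lem:kernel}
(1) Every $f\in\cH$ satisfies $\sum_Q\|f\|_Q^2\le C_0\|f\|_\cH^2$, with $C_0=C_0(d,m)$.\\[3pt]
(2) If $\fo\in B^\delta_{1,\infty}(\bR^d)$, there is $\tilde f\in\cH$ with $\|\tilde f\|_\cH^2\le C\gamma^{-d}$ and $E|\tilde f(X)-\fo(X)|\le C\gamma^\delta$.
\end{lemma}

\begin{lemma}\label{lem:cube}
Let $0<p\le1/2$ and $m=\lceil d/p\rceil$. Then $E Z_Q(M)^2\le CM^{2p}P(Q)/n$ for all $Q$ and $M>0$.
\end{lemma}

\subsection{Convergence Rate}\label{sec:rate}

Summing over the cubes gives the main result.

\begin{theorem}\label{thm:main}
Assume that $\fo\in B^\delta_{1,\infty}(\bR^d)$, and let $\max\{0,1-\kappa/d\}<p<1$. For all $n\ge1$ and $\gamma,\lambda,\epsilon,\tau>0$, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:main}
R(\fh)-R(\fo)\le C\Big(\frac{\lambda}{\gamma^d}+\gamma^\delta+T_p\Big)+B\sqrt{\frac{2\tau}n}+\epsilon,
\qquad T_p=\gamma^{-\frac{(1-p)d}{2-p}}\lambda^{-\frac p{2-p}}n^{-\frac1{2-p}}.
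\end{equation}
In particular, if $\gamma\asymp n^{-\frac1{2\delta+d}}$, $\lambda\asymp n^{-\frac{\delta+d}{2\delta+d}}$ and $\epsilon=\mathcal O\big(n^{-\frac\delta{2\delta+d}}\big)$, then
\[
R(\fh)-R(\fo)=\mathcal O_P\big(n^{-\frac\delta{2\delta+d}}\big).
\]
\end{theorem}

Theorem \ref{thm:main} contains Theorem 4.3 of \citet{chen2022}. Their bound has $(1+\zeta)d$ in place of $d$ in $T_p$, which is larger in the nontrivial range $\gamma\le1$. It also has an extra term $\tau/n$ and holds with probability $1-3e^{-\tau}$. Our range of $p$ contains $d/(d+\kappa)<p<1$, and it is all of $(0,1)$ once $\kappa\ge d$. The proof never uses the optimality of $\fo$. One may therefore place (A3) and the smoothness assumption on a minimizer $f_L^*$ of $R_\epsilon$ instead, since $R(f_L^*)\le R(\fo)+\epsilon$ by Lemma \ref{lem:loss}.

The next result is not needed for Theorem \ref{thm:main}. It shows that a tail condition is necessary and that the threshold $d/2$ in (A2) cannot be lowered.

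\begin{proposition}\label{prop:tail}
Let $0<\kappa<d/2$ and $\delta>0$, and take $\gamma=n^{-1/(2\delta+d)}$, $\lambda=\gamma^{\delta+d}$, $\epsilon=\gamma^\delta$. There are $\delta'<\delta$ and a distribution with $W=2$, $\fo=0$, a bounded covariate density and $P(|X|>t)\le t^{-\kappa}$, such that $R(\fh)-R(\fo)\ge n^{-\delta'/(2\delta+d)}$ with probability tending to one.
\end{proposition}

\section{CONCLUSION}

The convergence rate for one-sided PDIs follows from an integral over the dose, a division of the penalty among cubes, and a sum of nonnegative increments on each cube. The slope of the surrogate enters no constant, so $\epsilon$ may tend to zero arbitrarily fast.

As in the original theorem, we have analyzed a global minimizer with known weights. The proof uses only that the objective at $\fh$ is no larger than at $\tilde f$. An optimization error is therefore simply added to \eqref{eq:main}, and estimated weights $\hat W$ add at most $P_n|\hat W-W|$.

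\begin{thebibliography}{99}

\bibitem[Chen et~al., 2022]{chen2022}
Chen, G., Li, X., and Yu, M. (2022). Policy learning for optimal individualized dose intervals. In {\em International Conference on Artificial Intelligence and Statistics}. arXiv:2202.12234.

\bibitem[Chen et~al., 2016]{chen2016}
Chen, G., Zeng, D., and Kosorok, M.~R. (2016). Personalized dose finding using outcome weighted learning. {\em Journal of the American Statistical Association}, 111(516):1509--1521.

\bibitem[Dudley, 1978]{dudley1978}
Dudley, R.~M. (1978). Central limit theorems for empirical measures. {\em Annals of Probability}, 6(6):899--929.

\bibitem[Eberts and Steinwart, 2013]{eberts2013}
Eberts, M. and Steinwart, I. (2013). Optimal regression rates for SVMs using Gaussian kernels. {\em Electronic Journal of Statistics}, 7:1--42.

\bibitem[Hamm and Steinwart, 2021]{hamm2021}
Hamm, T. and Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. arXiv:2003.06202.

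\bibitem[Kolmogorov and Tikhomirov, 1959]{kolmogorov1959}
Kolmogorov, A.~N. and Tikhomirov, V.~M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. {\em Uspekhi Matematicheskikh Nauk}, 14(2):3--86.

\bibitem[Maurer, 2003]{maurer2003}
Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. {\em Journal of Inequalities in Pure and Applied Mathematics}, 4(1), Article 15.

\bibitem[McDiarmid, 1989]{mcdiarmid1989}
McDiarmid, C. (1989). On the method of bounded differences. In {\em Surveys in Combinatorics}, pages 148--188. Cambridge University Press.

\bibitem[Ossiander, 1987]{ossiander1987}
Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. {\em Annals of Probability}, 15(3):897--919.

\bibitem[Steinwart and Christmann, 2008]{steinwart2008}
Steinwart, I. and Christmann, A. (2008). {\em Support Vector Machines}. Springer.

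\bibitem[van~der Vaart, 1996]{vaart1996}
van~der Vaart, A. (1996). New Donsker classes. {\em Annals of Probability}, 24(4):2128--2140.

\bibitem[Wang, 2026]{wang2026}
Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

\bibitem[Wendland, 2005]{wendland2005}
Wendland, H. (2005). {\em Scattered Data Approximation}. Cambridge University Press.

\bibitem[Wong and Shen, 1995]{wong1995}
Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\em Annals of Statistics}, 23(2):339--362.

\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{PROOFS FOR ONE-SIDED PDI}

\subsection{Proof of Lemma \ref{lem:loss}}
\begin{proof}
By the definition of $W$, we have $E[Wg(A,X)\,|\,X]\le\int_\bR g(a,X)\,da$ for every $g\ge0$. Since $\psi$ increases from $0$ to $1$, a shift of at most $u$ changes $\psi(s)$ by at most $\psi(s+u)-\psi(s-u)$, whose integral over $s$ is $2u$. Similarly, $\int|I(s\ge0)-\psi(s)|\,ds=\epsilon/2$. Apply these bounds to the two terms of $\ell_f$, whose coefficients $\alpha$ and $1-\alpha$ sum to one.
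\end{proof}

\subsection{Proof of Lemma \ref{lem:kernel}}
\begin{proof}
(1) On an interval $J$ of length $\gamma$, a smooth $g$ satisfies $\sup_J|g|\le\gamma^{-1}\int_J(|g|+\gamma|g'|)$. Using this in each coordinate and then the Cauchy--Schwarz inequality,
\[
\|f\|_Q^2\le C\gamma^{-d}\sum_{|\beta|\le m+d}\int_Q\big(\gamma^{|\beta|}\partial^\beta f\big)^2.
\]
By Plancherel's identity, the sum over $Q$ is at most $C\gamma^{-d}\int|\cF f(\xi)|^2(1+\gamma|\xi|)^{2(m+d)}d\xi$. By \eqref{eq:fourier}, this is at most $C_0\|f\|_\cH^2$.

(2) Let $g$ equal $\fo$ on $D$ and $0$ elsewhere. With $G$ a standard normal vector independent of $X$, set
\[
\tilde f(x)=E\sum_{j=1}^r(-1)^{j+1}\binom rj g(x+j\gamma G).
\]
Then $|\cF\tilde f(\xi)|\le2^re^{-\gamma^2|\xi|^2/2}|\cF g(\xi)|$, so \eqref{eq:fourier} and (A3) give $\|\tilde f\|_\cH^2\le C\gamma^{-d}$. If $x$ is in the support of $X$ and $r\gamma|G|\le1$, the sum inside the expectation equals $\fo(x)\pm\Delta^r_{\gamma G}\fo(x)$. Since $X$ has a bounded density,
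\[
E|\tilde f(X)-\fo(X)|\le C\,E\|\Delta^r_{\gamma G}\fo\|_{L_1(\bR^d)}+2^r\|\fo\|_\infty P(r\gamma|G|>1)\le C\gamma^\delta E|G|^\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:cube}}
\begin{proof}
If $h\ge0$ and $Ph^2\le v$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $Pe^{s(Ph-h)}\le e^{s^2v/2}$ for $s\ge0$. Markov's inequality then gives $P(\nu_nh>t)\le e^{-nt^2/(2v)}$ for $t>0$. For $N$ such functions, a union bound yields
\begin{equation}\label{eq:max}
E\max_h(\nu_nh)_+^2\le\int_0^\infty\min\{1,Ne^{-nt/(2v)}\}\,dt=\frac{2v}n(1+\log N).
\end{equation}

We next partition the ball $\{f\in\cH:\|f\|_Q\le M\}$. At level $0$ there is one cell. At level $j\ge1$, cut $Q$ into $2^{jd}$ equal subcubes, and group the functions according to the integers
\[
\big\lfloor 2^{jm}\gamma^{|\beta|}\partial^\beta f(z)/M\big\rfloor,\qquad|\beta|<m,\quad z\text{ the lower corner of a subcube}.
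\]
The grids and the roundings are dyadic, so the partitions are nested. There are at most $m^d2^{jd}$ integers, each in $[-2^{jm},2^{jm}]$, so the number $N_j$ of cells satisfies $\log N_j\le Cj2^{jd}$. By Taylor's formula at the corners, two functions in one level-$j$ cell differ on $Q$ by at most
\[
\sum_{|\beta|\le m}\frac{2M2^{-jm}}{\beta!}\le u_j:=2e^dM2^{-jm}.
\]
This bound also holds for $j=0$.

Let $g_j^f$ be the pointwise infimum of $I_Q\ell_{f'}$ over all $f'$ in the level-$j$ cell of $f$. Then $g_0=g_0^f$ does not depend on $f$, and $g_j^f$ increases to $I_Q\ell_f$. The convergence is uniform because $\psi$ is uniformly continuous. Lemma \ref{lem:loss}, $0\le\ell_f\le B$ and $2p\le1$ give
\begin{equation}\label{eq:var}
P(I_Q\ell_f-g_j^f)^2\le B\,P(Q)\min\{B,2u_j\}\le C\,P(Q)\,u_j^{2p}.
\end{equation}
Now write
\[
I_Q(\ell_f-\ell_0)=(g_0-I_Q\ell_0)+\sum_{j\ge0}(g_{j+1}^f-g_j^f).
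\]
The first term is one fixed function, whose variance is bounded by \eqref{eq:var} with $f=0$ and $j=0$. The $j$th increment lies between $0$ and $I_Q\ell_f-g_j^f$, and as $f$ varies it ranges over at most $N_{j+1}$ functions. By Minkowski's inequality, \eqref{eq:max} and \eqref{eq:var},
\[
\{EZ_Q(M)^2\}^{1/2}\le CM^p\sqrt{\frac{P(Q)}n}\ \sum_{j\ge0}2^{-jmp}\sqrt{(j+1)2^{jd}}.
\]
The series converges because $mp\ge d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Since $0\le R\le B$, we may assume $\gamma\le1$. Put $a=\lambda\gamma^{-d}$ and $b=(n\gamma^d)^{-1/2}$, so that $T_p=a(b/a)^{2/(2-p)}$. The stated tuning gives $a\asymp b\asymp\gamma^\delta$, so the rate follows from \eqref{eq:main}. Also, $T_{1/2}\le\max\{a,T_p\}$ for $p\ge1/2$, and $p=1/2$ is admissible because $\kappa>d/2$. It thus suffices to prove \eqref{eq:main} for $p\le1/2$. Take $m=\lceil d/p\rceil$.

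\medskip\noindent
\textbf{Step 1: Comparison with $\tilde f$.} Let
\[
\Gamma=\sup_{f\in\cH}\big\{\nu_n(\ell_f-\ell_{\tilde f})-\lambda\|f\|_\cH^2\big\}.
\]
By \eqref{eq:est}, $R_\epsilon(\fh)-R_\epsilon(\tilde f)\le\lambda\|\tilde f\|_\cH^2+\Gamma$. Lemmas \ref{lem:loss} and \ref{lem:kernel}(2) then give
\[
R(\fh)-R(\fo)\le\lambda\|\tilde f\|_\cH^2+2E|\tilde f(X)-\fo(X)|+\epsilon+\Gamma\le C(\lambda\gamma^{-d}+\gamma^\delta)+\epsilon+\Gamma.
\]
One observation changes $\Gamma$ by at most $2B/n$, so $\Gamma\le E\Gamma+B\sqrt{2\tau/n}$ with probability at least $1-e^{-\tau}$. It remains to show that $E\Gamma\le CT_p$.

\medskip\noindent
\textbf{Step 2: One cube at a time.} Replacing $\ell_{\tilde f}$ by $\ell_0$ leaves $E\Gamma$ unchanged, since $\nu_n(\ell_{\tilde f}-\ell_0)$ has mean zero. With $\mu=\lambda/C_0$, Lemma \ref{lem:kernel}(1) gives
\[
E\Gamma\le\sum_QE\Gamma_Q,\qquad\Gamma_Q=\sup_{M\ge0}\{Z_Q(M)-\mu M^2\}.
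\]
Cubes with $P(Q)=0$ contribute nothing. For any other cube, let $\sigma^2=P(Q)/n$ and $M_i=2^i(\sigma/\mu)^{1/(2-p)}$. Consider separately $M\le M_0$ and $M_i<M\le M_{i+1}$, using $x-y\le x^2/(4y)$ in the latter case. This gives
\[
\Gamma_Q\le Z_Q(M_0)+\sum_{i\ge0}\frac{Z_Q(M_{i+1})^2}{4\mu M_i^2}.
\]
Hence, by Lemma \ref{lem:cube},
\[
E\Gamma_Q\le C\big(\sigma M_0^p+\sigma^2M_0^{2p-2}/\mu\big)\le C\lambda^{-\frac p{2-p}}\{P(Q)/n\}^{\frac1{2-p}}.
\]

\medskip\noindent
\textbf{Step 3: Summation.} Let $w_Q=(1+\inf_{x\in Q}|x|)^\kappa$. By H\"older's inequality,
\[
\sum_QP(Q)^{\frac1{2-p}}\le\Big(\sum_QP(Q)w_Q\Big)^{\frac1{2-p}}\Big(\sum_Qw_Q^{-\frac1{1-p}}\Big)^{\frac{1-p}{2-p}}.
\]
The first sum on the right is at most $E(1+|X|)^\kappa$. The second is at most $C\gamma^{-d}\int(1+|x|)^{-\kappa/(1-p)}dx$, and the integral is finite because $\kappa>(1-p)d$. Therefore $E\Gamma\le CT_p$.
\end{proof}

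\section{NECESSITY OF A TAIL CONDITION}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
Let $X$ have density proportional to $|x|^{-d-\kappa}$ on $|x|\ge1$, and let $A$ be uniform on $[-1,1]$ and independent of $X$. Take $\alpha=1/2$ and $P(Y>S\,|\,A,X)=1/2+\operatorname{sign}(A)/4$. Then $\ell_f\le1$ and
\[
R(f)-R(0)=\tfrac14E\min\{|f(X)|,1\}.
\]
Below, $n$ is large and $c$ denotes positive constants independent of $n$. Fix a small $\eta>0$, and define $v=\gamma^{\delta/2}/10$, $L=\gamma^{1-\eta}$ and $\rho^{-d-\kappa}=\gamma^{3\delta/2+\eta d}$. Then
\[
\epsilon\le v,\qquad\lambda v^2=\frac1{100n},\qquad n\rho^{-d-\kappa}L^dv=\frac1{10}.
\]

Place $N\asymp(\rho/L)^d$ disjoint balls of radius $3L$ in $\{\rho\le|x|\le2\rho\}$. Mark an observation if $X_i$ lies in one of them and $|A_i|\le6v$. Call a ball good if it contains exactly one marked observation, and that observation has $X_i$ within $L$ of the center, $2v\le A_i\le3v$ and $Y_i\le S$. By the last identity above, each ball is good with probability at least $c$. Resampling one observation changes the number of good balls by at most $2$, and only with probability $\mathcal O(N/n)$. By the Efron--Stein inequality, that number has variance $\mathcal O(N)$. So at least $cN$ balls are good, with probability tending to one.

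In a good ball, $|\fh|>v$ somewhere within distance $L$ of the marked point $X_i$. Otherwise, add $4v\,k(X_i,\cdot)$ to $\fh$. The loss of observation $i$ falls from $1$ to $0$. Other observations within distance $L$ of $X_i$ have $|A_j|>6v$, so their losses do not change. Each remaining loss changes by at most $4ve^{-L^2/\gamma^2}/\epsilon=o(1/n)$. The penalty grows by $\lambda\{8v\fh(X_i)+16v^2\}\le0.24/n$. The objective in \eqref{eq:est} therefore decreases, which is a contradiction.

Let $U$ be the ball of radius $\gamma^{1+\eta}$ around such a point. It lies inside the good ball. Comparison with $f=0$ gives $\|\fh\|_\cH^2\le1/\lambda$. By Lemma \ref{lem:kernel}(1), which involves no distributional assumption, $\fh$ differs on $U$ from a polynomial of degree less than $m$ by at most $C\gamma^{\eta m}\lambda^{-1/2}$. This is $o(v)$ for a large fixed $m$. By equivalence of norms on such polynomials, the average of $|\fh|$ over $U$ is at least $c\sup_U|\fh|$. Dividing by $\max\{\sup_U|\fh|,1\}$ shows that the average of $\min\{|\fh|,1\}$ is at least $cv$. Summing over the good balls,
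\[
R(\fh)-R(0)\ge cN\rho^{-d-\kappa}\gamma^{(1+\eta)d}v\ge c\,\gamma^{\frac\delta2+\left(\frac{3\delta}2+\eta d\right)\frac{\kappa}{d+\kappa}+2\eta d}.
\]
Since $\kappa/(d+\kappa)<1/3$, the exponent is less than $\delta$ for small $\eta$. Any $\delta'$ strictly between the two has the required property.
\end{proof}

\end{document}
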